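# The Factor H Is Optimal for Adapting to a Reliable Network Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online routing over links that may be up or down at each step, where a path fails if any of its links is down. Awerbuch and Mansour gave polynomial-time algorithms for choosing an end to end path and for choosing a broadcast tree. On networks of depth $H$, both are within a factor $H$ of the best static solution. We show that this factor is optimal for both problems, up to a constant, assuming the randomized Gap Exponential Time Hypothesis. Specifically, an algorithm that converges in time $O(|E|^d)$ has competitive ratio $\Omega(H/d^{15})$. The bound holds even if the failures come from a fixed, known distribution and every link is observed.

## 1. INTRODUCTION

Consider a provider that repeatedly sets up a virtual circuit between two sites. Its links share ducts, power supplies and switching equipment, so a single accident may bring down many of them. A circuit that loses twenty links in one accident is torn down only once. The most reliable route may therefore be one whose links are mediocre but always fail together.

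Awerbuch and Mansour [3] posed two online problems in this setting, the *end to end path* and the *source broadcast tree*. In both, the algorithm pays for disconnections and is compared with the best fixed solution in hindsight. Their algorithms match an additive benchmark, which charges a path once for every failed link. A path of $H$ links can thus be charged $H$ times for one accident, and the competitive ratio for the true cost is $H$. They note that the offline problem is hard to approximate, but this does not say how the ratio must depend on $H$. It leaves room for a ratio of $\sqrt H$, for example.

We show that the right ratio is $\Theta(H)$, under the Gap Exponential Time Hypothesis (Gap-ETH). A polynomial-time algorithm cannot distinguish a network in which some path fails an $O(1/H)$ fraction of the time from one in which every path fails 99% of the time. In the worst case, then, exploiting correlations between failures gains an efficient algorithm only a constant factor over ignoring them.

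For the end to end problem we also determine the price of a better ratio, up to a polynomial in the exponent. Ratio $\alpha$ is achievable in time $|E|^{O(H/\alpha)}$ and requires time $|E|^{\Omega((H/\alpha)^{1/15})}$.

Our lower bounds are conditional. They hold under full information, where the only obstacle is computation: an experts algorithm over all paths has ratio one.

**Related work.** For additive costs, vanishing regret is achievable even with partial feedback [2, 14]. For the binary cost it is achievable when links fail independently [18].

The offline problem is a form of minimum label path [15]. On a chain of parallel links it is Red-Blue Set Cover [5], with one blue element per hop. Most hardness results for that problem are stated in terms of the instance size [7, 11]. Recent parameterized results concern the size of the solution or of the lists in a multi-assignment [12, 13].

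In terms of $H$, the best bound we know from a worst-case hypothesis is $H^{1/4-o(1)}$. It follows from the Gap-ETH hardness of 2-CSP due to Dinur and Manurangsi [10], using one hop per constraint. Average-case conjectures about planted dense structures give larger powers for related union problems. For example, Manurangsi, Rubinstein and Schramm [21] rule out ratio $o(\sqrt k)$ for Smallest $k$-Edge Subgraph. We know of no earlier linear bound.

Our proof borrows several ideas. Compressing a formula through random subsets follows [1, 6, 10]. Creating a gap with an auxiliary graph whose small subgraphs are sparse goes back to Lin [19], and local sparsity is also central in [21]. Lemma 6.5 is the container argument of Kleitman and Winston [17], which Blais and Seth [4] applied to cliques in random samples. The new step is to combine hashing with a degeneracy ordering. This turns a bound for short lists into a bound that is linear in $H$.

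**Structure of this paper.** Section 2 gives the model and the results. Section 3 describes the simple upper bounds. Section 4 reviews the tools we use. Section 5 presents the construction, and Section 6 contains its analysis.

## 2. MODEL

### 2.1 The network description

**Network structure.** Following [3], the network $G(V,E)$ is a directed leveled graph of depth $H$, with parallel links allowed. The source $s$ is at level $0$, and every node is reachable from it. A *chain* has one node at each level, the last being the receiver $r$. The links from level $i-1$ to level $i$ form *hop* $i$.

**Fault model.** We write $f(e,t)=1$ if link $e$ is down at step $t$, and $f(e,t)=0$ otherwise. The fault sequence is fixed in advance. For a path $P$ let
$$\texttt{Bcost}(P,t)=\max_{e\in P}f(e,t),\qquad \texttt{Acost}(P,t)=\sum_{e\in P}f(e,t).$$
The cost of a spanning tree rooted at $s$ is the sum, over all nodes, of the costs of their tree paths. When $t$ is omitted, we mean the average over all $T$ steps.

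**Feedback.** In [3] the algorithm learns only the first failed link on each path it uses. Our lower bounds allow it to learn $f(e,t)$ for every $e$ after step $t$.

**Shared risks.** Our hard fault sequences have a simple form. Each link carries a set of *risks*. At each step every risk fires independently with probability $\rho$, and a link is down if one of its risks fires. A path whose links carry $k$ distinct risks is down with probability $1-(1-\rho)^k$. The algorithm may be told the risk sets and $\rho$.

### 2.2 Statement of Problem

In **end to end path selection** the algorithm chooses a path from $s$ to $r$ at every step. In the **source broadcast tree** problem it chooses a spanning tree rooted at $s$. In either case, let OPT be the least $\texttt{Bcost}$ of a fixed solution.

DEFINITION 2.1. *A randomized online algorithm $\mathcal A$ has* ratio $\alpha$ *and* exponent $d\ge1$ *on depth $H$ if the following holds for some constant $\kappa$. Given a network of depth $H$ and $\gamma\in(0,1)$, it fixes a horizon $T$ and performs the $T$ steps in total time at most $\kappa(|E|/\gamma)^d$. For every fault sequence,*
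$$\mathbb E[\texttt{Bcost}(\mathcal A)]\le\alpha\cdot\mathrm{OPT}+\gamma .$$
*The algorithm is* polynomial *if the same $\kappa$ and $d$ work for all $H$.*

Any algorithm with polynomial time per step and additive term $\mathrm{poly}(|E|)/T^{\Omega(1)}$ is polynomial in this sense.

### 2.3 Our Results

The hypotheses below are stated in Section 4.

THEOREM 2.2. *Assume randomized Gap-ETH. There is a constant $c>0$ such that, for every $H\ge3$, every end to end algorithm with ratio $\alpha$ and exponent $d$ on depth $H$ satisfies*
$$\alpha\ \ge\ c\,H/d^{15}.$$
*The same holds for the source broadcast tree problem.*

Here $\kappa$ may depend arbitrarily on $H$. So ratio $o(H)$ is impossible even in time $\kappa(H)\,\mathrm{poly}(|E|/\gamma)$. We have not optimized the power 15, and its correct value remains open.

Under the ordinary Exponential Time Hypothesis (ETH) the bound is only slightly weaker.

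THEOREM 2.3. *Assume randomized ETH. There is a constant $C$ such that, for either problem, no polynomial algorithm has ratio at most $H/(\log\log H)^C$ on all large depths $H$.*

The construction also settles an offline question. In Red-Blue Set Cover one chooses sets that cover all $k$ blue elements and as few red elements as possible. Taking the cheapest set for each blue element is a $k$-approximation.

COROLLARY 2.4. *Assume randomized Gap-ETH. An algorithm for Red-Blue Set Cover that runs in time $\kappa(k)\cdot(\text{input size})^d$ has approximation ratio $\Omega(k/d^{15})$, even if every set has exactly one blue element.*

## 3. SIMPLE SOLUTIONS FOR PATH SELECTION

We first record the upper bounds that Theorem 2.2 should be compared with.

THEOREM 3.1 ([3]). *For both problems there is an online algorithm, using polynomial time per step and first-failure feedback, whose expected* $\texttt{Bcost}$ *exceeds the* $\texttt{Acost}$ *of any fixed solution by at most $\mathrm{poly}(|E|)/T^{\Omega(1)}$.*

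Since $\texttt{Acost}\le H\cdot\texttt{Bcost}$, these are polynomial algorithms with ratio $H$. For paths, more time buys a better constant.

CLAIM 3.2. *For every integer $d\ge1$ there is an end to end algorithm with ratio $\lceil H/d\rceil$ and exponent $O(d)$.*

PROOF. Cut the network into $\lceil H/d\rceil$ slabs of at most $d$ hops each. Replace every path across a slab by a single link, which is down exactly when that path is down. The new network has $|E|^{O(d)}$ links and depth $\lceil H/d\rceil$. Binary costs are unchanged, and the first failed link identifies the first failed slab. Now apply Theorem 3.1. □

Thus the constant in a linear lower bound must depend on the exponent.

## 4. TOOLS FROM THE TRADITIONAL HARDNESS FRAMEWORK

Randomized Gap-ETH [9, 20] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that, for some constants $\delta_0,\varepsilon_0>0$, no algorithm with error at most $1/3$ and time $O(2^{\delta_0n})$ distinguishes satisfiable formulas from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses. Randomized ETH [16] is the same statement for satisfiable versus unsatisfiable formulas.

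We use both in a standard binary form. An *instance* $\Phi$ has $N$ variables with values in $\{0,1\}^3$, and $\mu$ constraints, each on two distinct variables. Every variable is in at least one and at most $\Delta$ constraints, so $\mu\ge N/2$. The instance is *far* if every assignment violates at least $4\varepsilon\mu$ constraints.

THEOREM 4.1 ([8, 16, 23]). *Consider distinguishing satisfiable instances from far ones with error at most $1/3$.*

*(a) Under randomized Gap-ETH, there are constants $\Delta,\varepsilon,\delta>0$ for which this cannot be done in time $O(2^{\delta N})$.*

*(b) Under randomized ETH, there are constants $\Delta,\varepsilon,\beta>0$ for which this cannot be done in time $O(2^{N/\log^\beta N})$.*

Part (a) is the linear-size reduction to bounded occurrence [23], followed by the clause-variable construction. Part (b) first applies the quasi-linear PCP of [8]. From now on, hidden constants may depend on $\Delta$ and $\varepsilon$.

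We also need two standard inequalities.

LEMMA 4.2 (see [22]).

*(a) Suppose $Z_1,\dots,Z_J$ satisfy $\mathbb E\,e^{\theta Z_j}\le e^{\theta^2v/8}$ for all $\theta>0$. Then $\mathbb E\max_jZ_j\le\sqrt{v\ln J/2}$. A centered sum of independent variables with ranges of lengths $c_1,c_2,\dots$ satisfies the hypothesis with $v=\sum_i c_i^2$.*

*(b) Suppose a function of $M$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by $1$ or more with probability at most $\exp(-2/(Mb^2))$.*

The bound on the maximum follows from Jensen's inequality, which gives $\mathbb E\max_jZ_j\le(\ln J)/\theta+\theta v/8$.

The natural way to encode an instance as a chain is to let a risk be a value for a block of variables. Each hop inspects some blocks, and has one link for each legal assignment to them. A satisfying assignment lets all hops reuse the same few risks. The direct versions of this idea do not give a linear gap.

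- *Two blocks per hop.* With $H$ distinct pairs there are at least $\sqrt H$ blocks. Every path carries between $\sqrt H$ and $2H$ risks, so the gap is $O(\sqrt H)$.
- *Repeating hops.* Copies of a hop cost nothing, since they can all use the same assignment. The number of different hops must grow linearly with $H$.
- *A random constant fraction of the blocks per hop.* Now short lists of values can serve only a bounded number of hops (Lemma 6.7). However, the bound this argument gives is superlinear in the list length, so it yields only a small power of $H$.

We follow the third approach, and add a step that reduces long lists to short ones.

## 5. OUR CONSTRUCTION

The idea is to require every two values used on a link to pass a random hash test. A satisfying assignment passes all tests if the target hash values are chosen to fit it, and there are few enough targets to try them all.

After hashing, every small set of values can be ordered so that each value is consistent with only a short list of later values. The list length does not grow with the size of the set. A value that comes early on a link has most of that link in its short list, so it can come early on only a bounded number of hops. The number of values used must therefore grow linearly with $H$.

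### 5.1 Notations

The input is an instance $\Phi$ and integers $D,H\ge2$. Each hop will inspect a $1/D$ fraction of the blocks. Set
$$\eta=\varepsilon/16,\qquad \lambda=\lceil64D^2/\eta\rceil,\qquad h=\lceil128D/\varepsilon\rceil,\qquad m=C_0D^2 .$$
Here $C_0=C_0(\varepsilon)$ is an integer large enough that, for all $D\ge2$,
$$h+\sqrt{mh\ln(m\lambda+1)}+3\ \le\ \eta m. \tag{1}$$
Such an integer exists because $h\ln(m\lambda+1)/m=O(\ln(C_0D)/(C_0D))$. Next set
$$g=m^4D^2\lambda^2,\qquad M=\lceil m^4(g\ln H+5)\rceil,\qquad B=DM,\qquad w=\lfloor N/(DB^2)\rfloor .$$
Then $B=O(D^{23}\log H)$. The number $g=O(D^{14})$ does not depend on $H$.

We require $N\ge300\Delta B^4$. Since $\log_2H\le M$, this gives
$$w\ \ge\ N/(2DB^2)\ \ge\ 4\log_2(HM). \tag{2}$$

### 5.2 The graph of risks

**Blocks.** There are $B$ blocks, indexed by $[M]\times[D]$. Place each variable in an independent uniformly random block. The partition is *balanced* if two conditions hold:

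- every block has at most $2N/B$ variables;
- for all blocks $a,b$, equal or not, at most $4\mu/B^2$ constraints have one variable in $a$ and the other in $b$.

**Tags.** For each unordered pair of distinct blocks $a,b$, choose an independent uniformly random function $\varphi_{ab}$ that maps an assignment to these two blocks to a string in $\{0,1\}^w$. A *tag* $\tau$ specifies a target $\tau_{ab}\in\{0,1\}^w$ for every such pair. There are at most $2^{wB^2/2}\le2^{N/(2D)}$ tags.

**Risks.** A *risk in block $a$* is a triple $(\tau,a,x)$. Here $\tau$ is a tag, and $x$ is an assignment to block $a$ that satisfies the constraints inside $a$.

**Adjacency.** The graph $\Gamma$ has the risks as its vertices. Risks $(\tau,a,x)$ and $(\tau',b,x')$ are adjacent if all of the following hold:

- $\tau=\tau'$ and $a\ne b$;
- $x$ and $x'$ satisfy all constraints between $a$ and $b$;
- $\varphi_{ab}(x,x')=\tau_{ab}$.

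Two risks are *compatible* if they are adjacent or equal. A clique of $\Gamma$ has at most one risk in each block.

### 5.3 The network

**Scopes.** For $i\in[H]$ and $u\in[M]$, choose $\sigma_i(u)\in[D]$ independently and uniformly. The *scope* of hop $i$ is the set of $M$ blocks
$$S_i=\{(u,\sigma_i(u)):u\in[M]\}.$$

**Links.** The network is a chain with $H$ hops. Hop $i$ has one link for every clique of $\Gamma$ that consists of one risk from each block of $S_i$. The link carries these $M$ risks.

**Degenerate cases.** If the partition is not balanced, or some hop has no link, we output a default chain instead. It has one link per hop, and each link carries $M$ risks of its own.

**Faults.** The firing probability $\rho$ is a power of two in the interval
$$\left[\frac{10g}{\eta HM},\ \frac{20g}{\eta HM}\right].$$
It is less than one, since $M\ge m^4g\ln2$, $\eta m\ge3$ and $m\ge4$.

**Size.** For a balanced partition, a block has at most $2^{6N/B}$ assignments. A hop therefore has at most $2^{N/(2D)}2^{6NM/B}\le2^{7N/D}$ links. By (2), $HM\le2^{N/D}$. Also $D\le N^{1/4}$, so polynomial factors in $N$ are $2^{O(N/D)}$. The network and its risk sets can thus be built in time $2^{O(N/D)}$.

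## 6. ANALYSIS OF OUR CONSTRUCTION

### 6.1 Analysis of the random choices

We need one property from each of the three random choices.

CLAIM 6.1. *The partition is balanced with probability at least $0.99$.*

PROOF. The size of a block has mean $N/B$ and variance at most $N/B$. By Chebyshev's inequality it exceeds $2N/B$ with probability at most $B/N$.

The number of constraints between $a$ and $b$ is a sum of indicators, with mean at most $2\mu/B^2$. Each indicator is independent of all but at most $2\Delta$ of them, so the variance is at most $4\Delta\mu/B^2$. The sum exceeds $4\mu/B^2$ with probability at most $\Delta B^2/\mu\le2\Delta B^2/N$.

A union bound gives failure probability at most $3\Delta B^4/N\le0.01$. □

LEMMA 6.2. *Fix a balanced partition. With probability at least $0.99$ over the functions $\varphi_{ab}$, every set of at most $HM$ risks can be ordered so that each member has at most $64DB$ neighbors after it.*

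PROOF. We show that every nonempty set of $v\le HM$ risks spans fewer than $32DBv$ edges. The order is then obtained by repeatedly removing a vertex of minimum degree. Risks with different tags are not adjacent, so it suffices to consider sets with a single tag.

Fix a tag and a size $v$, and put $y=32DBv$. There are at most $B2^{6N/B}\le2^{7N/B}$ risks with this tag. Within a set of $v$ of them there are at most $v^{2y}$ ways to choose $y$ pairs, and $v^{2y}\le2^{wy/2}$ by (2).

A pair within one block is never an edge. Distinct pairs across blocks involve distinct entries of the random functions. So $y$ given pairs are all edges with probability at most $2^{-wy}$. By (2), the probability that some $v$ risks with this tag span $y$ edges is at most
$$2^{7Nv/B-wy/2}\le2^{7Nv/B-8Nv/B}=2^{-Nv/B}.$$
A set can span $y$ edges only if $v>B$, and then this bound is below $2^{-N}$. There are at most $2^{N/4}$ tags and at most $HM\le2^{N/4}$ sizes. The total failure probability is at most $2^{-N/2}$. □

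The third property says that any $g$ scopes look random when examined on a sample of $m$ coordinates. The sample size does not depend on $H$, which is why $g$ does not.

A *template* $F$ is a graph, with loops allowed, on the vertex set $[m]\times[D]\times[\lambda]$. There are at most $2^{(mD\lambda)^2}$ templates. For $\mathbf j\in[D]^m$, consider sets of vertices of the form $(k,j_k,\ell)$, with at most one vertex for each $k$. Let $\omega_F(\mathbf j)$ be the largest size of such a set in which every vertex has a loop and every two vertices are adjacent.

For a set $I$ of $g$ hops and $\mathbf u\in[M]^m$, define
$$\mathrm{dev}_I(\mathbf u)=\max_F\Big[\frac1g\sum_{i\in I}\omega_F\big(\sigma_i(u_1),\dots,\sigma_i(u_m)\big)-\mathbb E_{\mathbf j}\,\omega_F(\mathbf j)\Big].$$
Expectations over $\mathbf j$ and $\mathbf u$ are always uniform. The empty template gives zero, so $0\le\mathrm{dev}_I(\mathbf u)\le m$.

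LEMMA 6.3. *With probability at least $0.99$ over the scopes, $\mathbb E_{\mathbf u}\,\mathrm{dev}_I(\mathbf u)\le3$ for every set $I$ of $g$ hops.*

PROOF. Fix $I$ and let $\Psi=\mathbb E_{\mathbf u}\,\mathrm{dev}_I(\mathbf u)$. If $\mathbf u$ has distinct entries, the $g$ arguments of $\omega_F$ are independent and uniform in $[D]^m$. Lemma 4.2(a), with $v=m^2/g$, gives
$$\mathbb E_\sigma\,\mathrm{dev}_I(\mathbf u)\le\sqrt{m^2(mD\lambda)^2/g}=1 .$$
The fraction of vectors $\mathbf u$ with a repeated entry is at most $m^2/M$. Hence $\mathbb E_\sigma\Psi\le1+m^3/M\le2$.

Now view $\Psi$ as a function of the $M$ independent columns $(\sigma_i(u))_{i\in I}$, one for each $u\in[M]$. A given $u$ appears in at most an $m/M$ fraction of the vectors $\mathbf u$. Changing one column therefore changes $\Psi$ by at most $m^2/M$. By Lemma 4.2(b),
$$\Pr[\Psi>3]\le e^{-2M/m^4}\le e^{-10}H^{-g}.$$
There are at most $H^g$ sets $I$. □

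### 6.2 Analysis of far instances

Throughout this subsection $\Phi$ is far, the partition is balanced, and the conclusions of Lemmas 6.2 and 6.3 hold. We show that every path carries many risks.

Let $Z$ be a set of risks with at most one in each block. An ordered pair of blocks $(a,b)$, possibly equal, is *bad* for $Z$ unless $Z$ has a risk in $a$ and a risk in $b$ that are compatible.

CLAIM 6.4. *Every such $Z$ has at least $\varepsilon B^2$ bad pairs.*

PROOF. The set $Z$ defines a partial assignment. Complete it arbitrarily. At least $4\varepsilon\mu$ constraints are violated, and the blocks of each violated constraint form a bad pair. One pair accounts for at most $4\mu/B^2$ constraints. □

Next we show that, within a short list, a few members of a clique confine the whole clique to a set of blocks of density bounded away from one.

LEMMA 6.5. *Let $L$ be a set of at most $64DB$ risks. One can assign to each $Q\subseteq L$ a set $X(Q)$ of at most $(1-4\eta)B$ blocks, so that the following holds. Every clique $Y\subseteq L$ has a subset $Q$ of size at most $h$ such that all blocks of $Y$ lie in $X(Q)$.*

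PROOF. Let $A(Q)$ be the set of risks in $L$ that are compatible with every member of $Q$. Let $A'(Q)$ consist of those members of $A(Q)$ that are incompatible with fewer than $\varepsilon B/2$ members of $A(Q)$. Let $X(Q)$ be the set of blocks that contain a member of $A'(Q)$.

Suppose $|X(Q)|>(1-4\eta)B=(1-\varepsilon/4)B$. Form $Z$ by taking one member of $A'(Q)$ from each block of $X(Q)$. Fewer than $\varepsilon B^2/2$ ordered pairs involve a block outside $X(Q)$. By the definition of $A'(Q)$, fewer than $B\cdot\varepsilon B/2$ of the other pairs are bad. This contradicts Claim 6.4, and the size bound follows.

Given a clique $Y$, start with $Q=\emptyset$. As long as $Q\subseteq Y$, we have $Y\subseteq A(Q)$. While some $z\in Y$ is not in $A'(Q)$, add $z$ to $Q$. Each addition removes at least $\varepsilon B/2$ risks from $A(Q)$, so there are at most $128D/\varepsilon\le h$ additions. At the end $Y\subseteq A'(Q)$. □

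For a sequence of blocks $a_1,\dots,a_m$, define
$$\omega_L(a_1,\dots,a_m)=\max_{\text{cliques }Y\subseteq L}\big|\{k:\ Y\text{ has a risk in }a_k\}\big|.$$

LEMMA 6.6. *Let $L$ be a set of at most $64DB$ risks, with at most $\lambda$ in each block. If $a_1,\dots,a_m$ are independent uniform blocks, then*
$$\mathbb E\,\omega_L(a_1,\dots,a_m)\le(1-3\eta)m-3 .$$

PROOF. Number the risks of $L$ within each block. A *description* $q$ is a set of at most $h$ pairs $(k,\ell)\in[m]\times[\lambda]$. There are at most $(m\lambda+1)^h$ descriptions. The pair $(k,\ell)$ names the $\ell$th risk of $L$ in block $a_k$, if it exists. Let $Q_q$ be the set of risks named by $q$. Let $V_q$ be the number of positions $k$ that do not appear in $q$ and satisfy $a_k\in X(Q_q)$.

A clique attaining $\omega_L$ may be taken to lie within the sampled blocks. Its subset $Q$ from Lemma 6.5 then equals $Q_q$ for some $q$. Therefore
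$$\omega_L(a_1,\dots,a_m)\le h+\max_qV_q.$$

Fix $q$ and condition on the blocks at the positions appearing in $q$. This fixes $X(Q_q)$. Then $V_q$ is binomial, with at most $m$ trials and success probability at most $1-4\eta$. So $V_q-(1-4\eta)m$ satisfies the hypothesis of Lemma 4.2(a) with $v=m$, conditionally and hence also unconditionally. It follows that
$$\mathbb E\,\omega_L\le h+(1-4\eta)m+\sqrt{mh\ln(m\lambda+1)/2},$$
and (1) completes the proof. □

Say that a set of risks $L$ *serves* hop $i$ if it contains a clique of at least $(1-\eta)M$ risks, all in blocks of $S_i$.

LEMMA 6.7. *A set of at most $64DB$ risks serves fewer than $g$ hops.*

PROOF. Suppose such a set serves every hop in a set $I$ of size $g$. At most $64DB/\lambda\le\eta M$ blocks contain more than $\lambda$ of its risks. Delete all its risks in those blocks, and call the remainder $L$. For each $i\in I$, the set $L$ still contains a clique $Y_i$ that occupies at least $(1-2\eta)M$ blocks of $S_i$.

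For $\mathbf u\in[M]^m$ define a template $F_{\mathbf u}$ as follows. The vertex $(k,j,\ell)$ stands for the $\ell$th risk of $L$ in block $(u_k,j)$. Two vertices, equal or not, are joined if both risks exist and are compatible. From the definitions,
$$\omega_{F_{\mathbf u}}(\mathbf j)=\omega_L\big((u_1,j_1),\dots,(u_m,j_m)\big).$$

If $\mathbf u$ and $\mathbf j$ are both uniform, the blocks on the right are independent and uniform. By Lemma 6.6,
$$\mathbb E_{\mathbf u}\mathbb E_{\mathbf j}\,\omega_{F_{\mathbf u}}(\mathbf j)\le(1-3\eta)m-3 .$$

On the other hand, for $i\in I$ and uniform $\mathbf u$, each block $(u_k,\sigma_i(u_k))$ is uniform in $S_i$. The clique $Y_i$ shows that
$$\mathbb E_{\mathbf u}\,\omega_{F_{\mathbf u}}\big(\sigma_i(u_1),\dots,\sigma_i(u_m)\big)\ge(1-2\eta)m .$$

Average the last inequality over $i\in I$ and subtract the previous one. We get $\mathbb E_{\mathbf u}\,\mathrm{dev}_I(\mathbf u)\ge\eta m+3$, contrary to Lemma 6.3. □

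We can now pass from short lists to arbitrary paths.

LEMMA 6.8. *Every path from $s$ to $r$ carries at least $\eta HM/(2g)$ distinct risks.*

PROOF. This is clear for the default chain. Otherwise, let $Y_1,\dots,Y_H$ be the cliques carried by the links of the path, and let $U$ be their union. Since $|U|\le HM$, we can order $U$ as in Lemma 6.2. For $z\in U$, let $L(z)$ be the set of neighbors of $z$ that come after it. Then $|L(z)|\le64DB$.

Call $z$ *early* for hop $i$ if it is among the first $\lfloor\eta M\rfloor$ members of $Y_i$. In that case at least $(1-\eta)M$ members of $Y_i$ come after $z$. They form a clique, and all of them are adjacent to $z$. So $L(z)$ serves hop $i$.

By Lemma 6.7, each risk is early for fewer than $g$ hops. Each of the $H$ hops has $\lfloor\eta M\rfloor\ge\eta M/2$ early risks. Counting the pairs $(z,i)$ with $z$ early for $i$ gives $g|U|\ge\eta HM/2$. □

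### 6.3 Analysis of end to end

We first summarize the reduction. Let
$$p=\frac{20gD}{\eta H}=O(D^{15}/H).$$

THEOREM 6.9. *Let $D,H\ge2$ and $N\ge300\Delta B^4$. In time $2^{O(N/D)}$ the construction outputs a chain of depth $H$ for which the following holds with probability at least $0.97$.*

*(a) If $\Phi$ is satisfiable, some path carries at most $DM$ risks and is down with probability at most $p$.*

*(b) If $\Phi$ is far, every path carries at least $\eta HM/(2g)$ risks and is down with probability at least $0.99$.*

PROOF. The three properties of Section 6.1 hold together with probability at least $0.97$. Assume they do.

For (a), let $x$ satisfy $\Phi$, and let $x_a$ be its restriction to block $a$. Define a tag by $\tau_{ab}=\varphi_{ab}(x_a,x_b)$. The $B=DM$ risks $(\tau,a,x_a)$ form a clique. Its restriction to $S_i$ is a link of hop $i$, for every $i$. These links form a path that is down with probability at most $\rho DM\le p$.

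For (b), Lemma 6.8 gives the number of risks. A path is therefore up with probability at most $\exp(-\rho\eta HM/(2g))\le e^{-5}<0.01$. □

An online algorithm with a good ratio can tell these two cases apart.

LEMMA 6.10. *Under the conditions of Theorem 6.9, suppose an end to end algorithm $\mathcal A$ has ratio $\alpha\le1/(20p)$ and exponent $d$ on depth $H$, with constant $\kappa\ge1$. Then satisfiable and far instances can be distinguished, with error below $1/3$, in time $\kappa\,2^{O(dN/D)}$.*

PROOF. Build the chain and run $\mathcal A$ on it with $\gamma=1/20$. Fire the risks independently at each step, and give $\mathcal A$ full feedback. Answer "satisfiable" if $\texttt{Bcost}(\mathcal A)<1/2$. The algorithm takes time at most $\kappa(20|E|)^d$, and simulating one step takes time $2^{O(N/D)}$. This gives the time bound.

Assume the conclusion of Theorem 6.9. If $\Phi$ is satisfiable, then $\mathbb E[\mathrm{OPT}]\le p$, so $\mathbb E[\texttt{Bcost}(\mathcal A)]\le\alpha p+\gamma\le0.1$. By Markov's inequality we err with probability at most $0.2$.

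If $\Phi$ is far, then $\mathbb E[1-\texttt{Bcost}(\mathcal A)]\le0.01$, since the path chosen at each step is independent of the risks fired at that step. We err with probability at most $0.02$.

Including the failure probability of the construction, the error is at most $0.23$. □

PROOF OF THEOREM 2.2 (end to end). Fix $H\ge2$ and $d$. Take $D=\lceil C_1d\rceil$, where the constant $C_1\ge2$ is large enough that the time in Lemma 6.10 is $O(2^{\delta N})$. Now $B$ is a constant, so $N\ge300\Delta B^4$ holds for all large $N$. By Theorem 4.1(a), we must have
$$\alpha>1/(20p)=\Omega(H/d^{15}). \qquad\square$$

PROOF OF THEOREM 2.3 (end to end). Take $H=2^{\lfloor N^{1/5}\rfloor}$ and $D=\lceil\log^{\beta+1}N\rceil$. Then $B^4=O(D^{92}N^{4/5})=o(N)$, so the construction applies for large $N$. For a polynomial algorithm, the time in Lemma 6.10 is $2^{o(N/\log^\beta N)}$. Also,
$$1/(20p)=\Omega\big(H/(\log\log H)^{15(\beta+1)}\big).$$
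With $C=15(\beta+1)+1$, a ratio of at most $H/(\log\log H)^C$ would contradict Theorem 4.1(b). □

PROOF OF COROLLARY 2.4. Let the $k=H$ hops be the blue elements and the risks be the red elements. Each link gives a set, consisting of its hop and its risks. The optimum is the least number of risks on a path. The two bounds on this number in Theorem 6.9 differ by a factor $\eta H/(2gD)=\Omega(k/D^{15})$. An algorithm with a smaller ratio distinguishes the two cases in time $\kappa(k)2^{O(dN/D)}$. Choosing $D=\Theta(d)$ large enough contradicts Theorem 4.1(a). □

### 6.4 Analysis of source broadcast tree

It remains to transfer the two lower bounds to trees.

LEMMA 6.11. *A broadcast algorithm with ratio $\alpha$ and exponent $d$ on depth $H+1$ yields an end to end algorithm for chains of depth $H$, with ratio $2\alpha$ and exponent $d$. If the first algorithm is polynomial, so is the second.*

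PROOF. Attach $H$ new leaves to $r$ by links that never fail. This at most doubles $|E|$. A spanning tree $W$ of the new network consists of these links and a path $P$ from $s$ to $r$. If $P$ is up, no node is disconnected. If $P$ is down, between $H$ and $2H$ nodes are. Thus
$$H\cdot\texttt{Bcost}(P,t)\le\texttt{Bcost}(W,t)\le2H\cdot\texttt{Bcost}(P,t).$$
Run the broadcast algorithm, and at each step use the path in its tree. If OPT is the cost of the best path, the expected cost is at most $(2\alpha H\cdot\mathrm{OPT}+\gamma)/H\le2\alpha\cdot\mathrm{OPT}+\gamma$. □

The proofs in Section 6.3 run the end to end algorithm only on chains. Lemma 6.11 therefore gives the broadcast statements of Theorems 2.2 and 2.3, after adjusting the constants. Together with Theorem 3.1, this shows that under Gap-ETH the best competitive ratio of a polynomial algorithm has order $H$ for both problems.
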